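# Saddle Points of a First-Order Trust Cylinder Method: A Sharp Threshold for the Accuracy of the Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract** The Dynamic Control of Infeasibility method skips the restoration whenever the infeasibility is below a multiple of the norm of the projected gradient. We show that this test can make a nondegenerate saddle point attract an open set of starting points, and we determine how accurate the restoration must be to prevent it. We consider equality constraints, projected gradient steps with a short fixed step size, and a cylinder radius recomputed after every step from a fixed parameter $\rho_{\max}$. The normal steps use a Lipschitz approximate right inverse of the Jacobian, with relative residual at most $\gamma$. If $\gamma\le 2^{-1/d}$, almost every sequence leaves a neighborhood of a nondegenerate saddle point with $d$ directions of negative curvature. For every larger $\gamma<1$, there are a quadratic program and a normal step for which such a point attracts an open set. We also give a four-variable example of attraction that uses only Cauchy steps and the original radius update.

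**Keywords** nonlinear programming · trust cylinders · saddle points · inexact restoration

**Mathematics Subject Classification** 65K05 · 90C30 · 37N40

## 1 Introduction

In this paper, we ask whether the Dynamic Control of Infeasibility (DCI) method avoids saddle points. The method was introduced by Bielschowsky and Gomes [1] and extended to inequality constraints by Siqueira and Gomes [11], whose global convergence theorem concerns first-order stationarity. DCI makes no restoration while the iterate lies in a *trust cylinder*, whose radius is proportional to the norm of the projected gradient. In the experiments of [11, Section 5.1], this spares the restoration on 73% of the iterations. The trust-funnel method [5] may also omit normal steps.

For many first-order methods, a stationarity guarantee can be improved at no cost, because almost no starting point leads to a strict saddle. For DCI, the improvement depends on the accuracy of the restoration. We study equality constrained problems, with short fixed-size gradient steps, a fixed parameter $\rho_{\max}$ and a radius recomputed after every step. Let $\gamma$ bound the relative residual of the normal step, and let $d$ be the number of negative eigenvalues of the reduced Hessian at a nondegenerate saddle point.

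- If $\gamma\le2^{-1/d}$, the points whose iterates stay near the saddle form a null set. This holds for every $\gamma<1$ if the order of the steps is fixed in advance and includes infinitely many tangential steps (Theorem 1).
- If $2^{-1/d}<\gamma<1$, there are a quadratic program and a normal step for which the saddle attracts an open set. The attraction persists under small $C^2$ perturbations of the problem (Theorem 2).

Thus $1/2$ is the largest residual that is safe at all nondegenerate saddle points. Attraction also occurs with the radius update of [11, Algorithm 3], in four variables, when the model Hessian is scalar and both steps are Cauchy steps (Theorem 3). The safeguards of [11] do not intervene in these examples.

Saddle avoidance is known for many methods that iterate one smooth map, including gradient descent on manifolds [6]. Muşat and Boumal extended it to a modified line search [8] and to nonautonomous iterations [9]. These results do not cover an iteration that keeps switching between two maps according to the current point. On the negative side, projected gradient descent can converge to a strict saddle on the boundary of an inequality constraint with positive probability [10]. Our examples have no inequalities, and the attraction is caused by the switching.

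We borrow two ideas from other areas. The first is that quantized feedback can stabilize an unstable system when it transmits enough bits per step [2, 3, 12]. The second is the use of indefinite quadratic forms to separate nearby orbits [7]. The new ingredient of Theorem 1 is an identity implying that only the *parity* of the number of tangential steps between two restorations can help to stabilize a saddle. Each restoration therefore carries at most one useful bit, and Theorem 2 shows that this rate can be approached.

Section 2 describes the iteration. Sections 3 and 4 prove the two sides of the threshold. Section 5 contains the example with Cauchy steps, and Section 6 lists some open questions.

## 2 The Method

We consider the problem

$$\min\ f(x)\qquad\text{s.t.}\qquad h(x)=0, \tag{2.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are $C^2$. This is the problem of [11] without inequalities, so there are no slacks or barrier terms. All norms are Euclidean. The Lagrangian is $L(x,\lambda)=f(x)+\lambda^Th(x)$. Where the Jacobian $\nabla h(x)$ has full row rank, let $\lambda(x)$ be the least squares multiplier, and define

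$$\zeta(x)=\nabla f(x)+\nabla h(x)^T\lambda(x),\qquad n_p(x)=\frac{\|\zeta(x)\|}{\|\nabla f(x)\|+1}.$$

The global theory of [11] allows any bounded model Hessians. We take $B^k=\alpha^{-1}I$, with $\alpha>0$. When the trust region is inactive, the tangential step is then the Cauchy step

$$T(x)=x-\alpha\zeta(x).$$

The normal step has the form

$$R(x)=x-\Psi(x)h(x),$$

where $\Psi(x)$ is an $n\times m$ matrix. This includes Gauss-Newton steps, damped or not, chord steps, and gradient steps of fixed size for $\frac12\|h\|^2$. The number $\|I-\nabla h(x)\Psi(x)\|$ bounds the relative residual of the linearized constraints, like the forcing term of an inexact Newton method [4].

We use the largest radius allowed by [11, Algorithm 1], namely $\rho=\rho_{\max}n_p(x)$, and recompute it after every step. For a fixed $\rho_{\max}>0$, this gives

$$x^+=\begin{cases}T(x),&\text{if }\|h(x)\|\le\rho_{\max}\,n_p(x),\\ R(x),&\text{otherwise.}\end{cases} \tag{2.2}$$

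In the first case, we say that $x$ *passes the test*.

The complete method adds acceptance tests, a second order correction and a rule for reducing $\rho_{\max}$ [11, Algorithms 4 and 5]. Theorem 1 concerns (2.2) itself. For our quadratic examples, we check that these additions leave the iterates unchanged. All stopping tolerances are set to zero.

## 3 Saddle Avoidance

We study (2.2) near a point $x^*$ under three hypotheses. The columns of $Z$ form an orthonormal basis of the null space of $\nabla h(x^*)$, and $W=\nabla^2_{xx}L(x^*,\lambda(x^*))$.

**Hypothesis H1** *$\nabla h(x^*)$ has full row rank, $h(x^*)=0$ and $\zeta(x^*)=0$. The matrix $H=Z^TWZ$ is nonsingular and has $d\ge1$ negative eigenvalues.*

**Hypothesis H2** *All eigenvalues of $\alpha H$ are smaller than $3/2$.*

**Hypothesis H3** *$\Psi$ is Lipschitz continuous near $x^*$, and $\|I-\nabla h(x^*)\Psi(x^*)\|\le\gamma<1$.*

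A point satisfying H1 is called a *nondegenerate saddle point of index $d$*. Hypothesis H2 holds for the usual step sizes $\alpha\le1/\|H\|$, and H3 makes the restoration converge at least linearly.

In this section, $U$ is a small open ball centered at $x^*$. The constants in $\mathcal O(\cdot)$ do not depend on $U$, and $o(1)$ tends to zero uniformly with its radius. Define

$$v(x)=Z^T\zeta(x),\qquad E=I-\alpha H,\qquad\theta=\frac{\rho_{\max}}{\|\nabla f(x^*)\|+1}.$$

Since $\nabla\zeta(x^*)=ZZ^TW$ and $H$ is nonsingular, $(v,h)$ is a system of $C^1$ coordinates near $x^*$. Since $\nabla h(x)\zeta(x)=0$, we have $\zeta=Zv+o(\|v\|)$. The test in (2.2) therefore reads $\|h\|\le(\theta+o(1))\|v\|$. Moreover,

$$v(T(x))=Ev(x)+o(\|v(x)\|),\qquad h(T(x))=h(x)+\mathcal O(\|v(x)\|^2). \tag{3.1}$$

For the normal step, we have

$$h(R(x))=M(x)h(x),\qquad M(x)=I-\int_0^1\nabla h\big(x-t\Psi(x)h(x)\big)\,dt\;\Psi(x), \tag{3.2}$$

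where $M$ is Lipschitz continuous and $\|M(x)\|\le\gamma+o(1)$.

Theorem 1 rests on four lemmas. The first describes the effect of one and of two linearized tangential steps on the quadratic form $Q(v)=v^T(I-E)^{-1}v$.

**Lemma 1** *For all $v$ and $v'$,*

$$Q(v)-Q(Ev)=v^T(I+E)v\ge\tfrac12\|v\|^2, \tag{3.3}$$

$$Q(v-v')-Q(E^2v-v')\ge c_0\|v\|^2+2\big(\|Ev\|^2-\|v'\|^2\big), \tag{3.4}$$

*where $c_0>0$ depends only on $E$.*

*Proof* By H2, the eigenvalues of $E$ exceed $-1/2$, which gives (3.3). The left side of (3.4) is $v^T(I+E+E^2+E^3)v-2v'^T(I+E)v$. Expanding the squares shows that this equals

$$2\Big\|v'-\tfrac12(I+E)v\Big\|^2+\tfrac12v^T(I-E)^2(I+2E)v+2\big(\|Ev\|^2-\|v'\|^2\big).$$

The matrix $(I-E)^2(I+2E)$ is positive definite by H1 and H2. □

The next lemma shows that the points at which normal steps are taken approach $x^*$ at the rate of the restoration.

**Lemma 2** *Let $\bar\gamma\in(\gamma,1)$ and let $U$ be small enough. If a sequence generated by (2.2) stays in $U$ and takes its $j$-th normal step from $y_j$, then $\|y_j-x^*\|=\mathcal O(\bar\gamma^j)$.*

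*Proof* Let $e_j=\|h(y_j)\|$. Since $y_j$ fails the test, $\|v(y_j)\|=\mathcal O(e_j)$. Hence $y_j$ and $R(y_j)$ lie within $\mathcal O(e_j)$ of $x^*$.

By (3.1) and (3.3), a tangential step reduces $Q(v)$ by at least $\|v\|^2/4$. The sum of $\|v\|^2$ over the tangential steps from $R(y_j)$ to $y_{j+1}$ is thus $\mathcal O(e_j^2+e_{j+1}^2)$. From (3.1) and (3.2),

$$e_{j+1}\le(\gamma+o(1))e_j+\mathcal O(e_j^2+e_{j+1}^2).$$

So $e_{j+1}\le\bar\gamma e_j$ when $U$ is small. □

We now compare two sequences. By H3, $\nabla h(x^*)\Psi(x^*)$ is invertible. Hence there is a matrix $F$ such that $u(x)=v(x)+Fh(x)$ satisfies $\nabla u(x^*)\Psi(x^*)=0$. For a pair $(x,x')$, write $\delta x=x-x'$, $\delta u=u(x)-u(x')$, and so on. Define

$$V(x,x')=-Q(\delta u)-\Lambda\|\delta h\|^2,$$

where $\Lambda\ge1$ will be fixed in Lemma 4. Our $\mathcal O(\cdot)$ and $o(\cdot)$ terms do not depend on $\Lambda$. Note that $V\le C\|\delta x\|^2$ for a constant $C$.

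A run of normal steps, however long, hardly reduces $V$.

**Lemma 3** *If $x$, $x'$ and their first $l$ images under $R$ lie in $U$, then, uniformly in $l$,*

$$V(R^l(x),R^l(x'))\ge V(x,x')-\Lambda\,o(1)\|x-x'\|^2.$$

*Proof* Let $\delta x_i$ and $\delta h_i$ be the differences after $i$ steps, and let $\bar\delta=\max_{i\le l}\|\delta x_i\|$. Fix $\bar\gamma\in(\gamma,1)$. By (3.2), $\|h(R^i(x'))\|=o(1)\bar\gamma^i$. The Lipschitz continuity of $M$ and $\Psi$ then gives

$$\|\delta h_{i+1}\|\le\bar\gamma\|\delta h_i\|+o(1)\bar\gamma^i\bar\delta,$$

$$\delta x_{i+1}-\delta x_i=-\Psi(x^*)\delta h_i+o\big(\|\delta h_i\|+\bar\gamma^i\bar\delta\big).$$

Summing the first relation yields $\sum_i\|\delta h_i\|=\mathcal O(\|\delta x_0\|)+o(\bar\delta)$. The second then yields $\bar\delta=\mathcal O(\|\delta x_0\|)$. Consequently,

$$\|\delta h_l\|\le\|\delta h_0\|+o(\|\delta x_0\|),\qquad\nabla u(x^*)(\delta x_l-\delta x_0)=o(\|\delta x_0\|).$$

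Since $u$ is $C^1$, we get $\delta u_l=\delta u_0+o(\|\delta x_0\|)$, and the result follows. □

A *tangential move* of a pair $(x,x')$ is one of the following operations.

(a) The pair is replaced by $(T(x),T(x'))$.

(b) The pair is replaced by $(T^2(x),x')$, provided that $x$ and $T(x)$ pass the test and $x'$ fails it. The roles of $x$ and $x'$ may be exchanged.

Both kinds of move separate the two points.

**Lemma 4** *There are $\Lambda\ge1$ and $\kappa>1$ such that the following holds for all small $U$. Suppose that a pair with $V\ge0$ undergoes a tangential move and then any number, possibly zero, of simultaneous normal steps, all within $U$. Then the final value of $V$ is at least $\kappa^2$ times the initial one.*

*Proof* For large $\Lambda$, the condition $V\ge0$ implies

$$\|\delta h\|=\mathcal O(\Lambda^{-1/2}\|\delta v\|). \tag{3.5}$$

We mark with $+$ the values just after the tangential move.

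In case (a), put $s=\|\delta v\|$. In the coordinates $(v,h)$, the map $T$ is $C^1$ with derivative $\operatorname{diag}(E,I)$ at the origin. So $\delta v^+=E\delta v+o(s)$ and $\delta h^+=\delta h+o(s)$. By (3.3),

$$Q(\delta v)-Q(\delta v^+)\ge\big(\tfrac12-o(1)\big)s^2.$$

In case (b), put $v=v(x)$, $v'=v(x')$ and $s=\|v\|$. Since $T(x)$ passes the test, (3.1) gives $\|h(x)\|\le\theta\|Ev\|+o(s)$. Since $x'$ fails it, (3.5) gives

$$(\theta-o(1))\|v'\|\le\|h(x')\|\le\theta\|Ev\|+o(s)+\mathcal O(\Lambda^{-1/2})(s+\|v'\|).$$

For large $\Lambda$, it follows that $\|v'\|\le\|Ev\|+(\mathcal O(\Lambda^{-1/2})+o(1))s$. Also, $\delta v^+=E^2v-v'+o(s)$ and $\delta h^+=\delta h+o(s)$. By (3.4),

$$Q(\delta v)-Q(\delta v^+)\ge\big(c_0-\mathcal O(\Lambda^{-1/2})-o(1)\big)s^2.$$

In both cases, $\|\delta x\|$ and $\|\delta x^+\|$ are $\mathcal O(s)$, and $\|\delta h\|=\mathcal O(\Lambda^{-1/2}s)$. With $c_1=\min\{c_0,1/2\}$, we obtain

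$$V^+-V\ge\big(c_1-\mathcal O(\Lambda^{-1/2})-\Lambda\,o(1)\big)s^2.$$

By Lemma 3, the normal steps lose at most $\Lambda\,o(1)s^2$. Choose first $\Lambda$ large and then $U$ small. The total gain is at least $c_1s^2/2$, while the initial value of $V$ is $\mathcal O(s^2)$. □

We can now prove the avoidance theorem.

**Theorem 1** *Under H1-H3, there is a ball $U$ centered at $x^*$ with the following properties.*

*(i) Fix any order of application of $T$ and $R$ in which $T$ occurs infinitely often. The points whose iterates all lie in $U$ form a Lebesgue null set.*

*(ii) If $\gamma\le2^{-1/d}$, the points whose iterates under (2.2) all lie in $U$ form a Lebesgue null set.*

*Proof* Call a point *trapped* if it and all its iterates lie in $U$. The trapped points form a Borel set. A *slice* is a subset of $U$ on which $h$ is constant and $v$ ranges over a translate of the negative eigenspace of $H$. By Fubini's theorem in the coordinates $(v,h)$, it suffices to show that the trapped points of each slice have $d$-dimensional measure zero.

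Two points of a slice satisfy $V(x,x')\ge2c_2\|x-x'\|^2$, for a constant $c_2>0$. Suppose that they undergo $l$ tangential moves and any number of simultaneous normal steps, in any order and within $U$. Apply Lemma 3 to the normal steps before the first move, and Lemma 4 afterwards. The resulting pair $(y,y')$ satisfies

$$c_2\kappa^{2l}\|x-x'\|^2\le V(y,y')\le C\|y-y'\|^2. \tag{3.6}$$

In (i), two trapped points undergo infinitely many moves of type (a). By (3.6), a slice contains at most one trapped point, which proves (i).

In (ii), the sequences with finitely many normal steps follow countably many orders, each covered by (i). For any other trapped point, let $t_j\ge0$ be the number of consecutive tangential steps immediately before the $j$-th normal step. Fix $J$, and divide these points of a slice into $2^J$ classes according to the parities of $t_1,\dots,t_J$.

Let $x$ and $x'$ be in the same class. We follow their sequences together, matching the $j$-th normal step of one with that of the other. Before this step, we make $\min\{t_j,t_j'\}$ moves of type (a). One of the points has then reached its normal step, so it fails the test. The other has an even number of tangential steps left, which we group into moves of type (b).

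Each odd parity forces at least one move. If the class has $l$ odd parities, then (3.6) and Lemma 2, applied just before the $J$-th normal step, give

$$\|x-x'\|=\mathcal O(\bar\gamma^J\kappa^{-l}).$$

Summing the $d$-th powers of the diameters of the classes bounds the measure by a constant times

$$\sum_{l=0}^J\binom Jl\bar\gamma^{dJ}\kappa^{-dl}=\big[\bar\gamma^d(1+\kappa^{-d})\big]^J.$$

The constant $\kappa$ does not depend on $U$, and $\gamma^d\le1/2$. We may thus choose $\bar\gamma>\gamma$, and then $U$, so that the bracket is smaller than one. Letting $J\to\infty$ completes the proof. □

A standard argument, as in [6], gives a global statement.

**Corollary 1** *Suppose that $\nabla h$ has full row rank everywhere and that the preimages of null sets under $T$ and $R$ are null. Suppose also that H2 and H3 hold with $\gamma\le1/2$ at every nondegenerate saddle point. Then, for almost every starting point, (2.2) does not converge to such a point.*

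*Proof* Nondegenerate saddle points are isolated, hence countable. A sequence converging to one of them enters the null set of Theorem 1(ii) after a finite composition of the maps $T$ and $R$. There are countably many such compositions. □

## 4 Convergence to Saddle Points

We now show that the constant $2^{-1/d}$ cannot be increased. Our examples have variables $x=(y,w)$ and the form

$$\min\ \frac1{2\alpha}y^T(I-E)y+y^TKGw\qquad\text{s.t.}\qquad h(x)=Gw=0. \tag{4.1}$$

Here $G$ is an invertible $m\times m$ matrix, and $E$ is diagonal with positive entries different from one. The origin is a nondegenerate stationary point, whose index is the number of entries of $E$ greater than one. We have

$$\lambda(x)=-K^Ty,\qquad\zeta(x)=(v,0),\qquad v=\alpha^{-1}(I-E)y+Kh.$$

Our normal steps are orthogonal to the feasible set, so they change only $w$. The tangential and normal steps therefore act, respectively, as

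$$(v,h)\mapsto(Ev,h),\qquad(v,h)\mapsto\big(v+K(h^+-h),\,h^+\big).$$

Let $r_j=\gamma^jr_0$, with $r_0>0$. The map $h\mapsto h^+$ will be continuous and positively homogeneous, with the following property.

**(P)** It sends $h_0\mapsto h_1\mapsto\dots\mapsto h_m=\gamma^mh_0$, where $h_0,\dots,h_{m-1}$ is a basis of $\mathbb R^m$ and $\|h_j\|=\rho_{\max}r_j$. Its $m$-th iterate multiplies each vector near $h_0$ by a scalar.

The differences $h_{j+1}-h_j$ also form a basis, because $\gamma^m\ne1$. Given any vectors $k_0,\dots,k_{m-1}$, we can thus define $K$ by $K(h_{j+1}-h_j)=k_j$. Then

$$Kh_j=\sum_{i<j}k_i-\frac1{1-\gamma^m}\sum_{i=0}^{m-1}k_i. \tag{4.2}$$

The following procedure, called a *cycle*, models the evolution of a rescaled projected gradient $z$. It has phases $j=0,\dots,m-1$. In phase $j$, we replace $z$ by $Ez$ as long as $\|z\|\ge r_j$, and then add $k_j$. After the last phase, we divide $z$ by $\gamma^m$.

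A nonempty bounded open set $\mathcal B$ is a *trap* if, for some $\varepsilon>0$, every cycle started in $\mathcal B$ has the properties below, even if each operation and comparison has an error of size at most $\varepsilon$.

**(T1)** The cycle ends in $\mathcal B$ after a uniformly bounded number of steps.

**(T2)** In phase $j$, we have $z^TKh_j\le-\varepsilon$ whenever $E$ is applied to $z$, and $\|z\|\ge\gamma r_j+\varepsilon$ just before $k_j$ is added.

The first condition gives convergence, and the second keeps the safeguards of DCI idle.

**Lemma 5** *If (P) holds and a trap exists, then (2.2) converges to the origin from a nonempty open set of starting points. These sequences are runs of Algorithms 1, 2, 4 and 5 of [11], with $\nu=1$, $B^k=\alpha^{-1}I$ and $\rho=\rho_{\max}n_p$, in which no step is rejected and $\rho_{\max}$ never changes.*

*Proof* Start at $(v,h)=\sigma(z,\tilde h)$, with $z\in\mathcal B$, $\tilde h$ near $h_0$ and $\sigma>0$ small. These points form an open set. By (P), $m$ normal steps multiply $\tilde h$ by a scalar $\tilde\gamma<1$ close to $\gamma^m$.

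After $j$ normal steps, the test compares $\|v/\sigma\|$ with $(1+\|\nabla f\|)\|h/\sigma\|/\rho_{\max}$. Over a bounded number of steps, $\nabla f=\mathcal O(\sigma)$. So this threshold tends to $r_j$ as $\tilde h\to h_0$ and $\sigma\to0$. Likewise, the change in $v/\sigma$ at the next normal step tends to $k_j$.

Thus $v/\sigma$ follows a cycle with errors below $\varepsilon$. By (T1), the iteration reaches $\tilde\gamma\sigma(z^+,\tilde h)$ with $z^+\in\mathcal B$. Convergence follows by induction.

We now check the safeguards. By (T2), one normal step brings the point into the cylinder whose test it failed, as Algorithm 2 requires. For small $\sigma$, the trust regions are inactive. A tangential step preserves $h$, so it stays in the cylinder and needs no second order correction. It changes the Lagrangian by

$$\Delta L_T=-\frac\alpha2v^T(I+E)v\le-\frac\alpha2\|v\|^2.$$

The right side is the predicted change, so the step is accepted.

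Let $y^+=y-\alpha v$. With the old multiplier $-K^Ty$, the Lagrangian after this step is

$$\frac1{2\alpha}(y^+)^T(I-E)y^+-\alpha v^TKh.$$

After the normal steps, if any, and the multiplier update, only the first term remains. Hence $\Delta L_N=\alpha v^TKh$, which is negative by (T2). The Lagrangian thus decreases throughout, and the reference value in Algorithm 5 is never below its current value. The condition for halving $\rho_{\max}$ is therefore never met. □

The next lemma builds a trap. For each unstable coordinate, one phase measures it to $b$ binary digits and stores the result in stable coordinates. Then $b$ phases subtract those digits one at a time, as in a successive approximation converter.

**Lemma 6** *If $2^{-1/d}<\gamma<1$, one can choose $m$, $r_0$, $k_0,\dots,k_{m-1}$ and $E$ so that a trap exists, $E$ has exactly $d$ entries greater than one, and $\|I-E\|$ is as small as desired.*

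*Proof* Since $2\gamma^d>1$, there is an integer $b$ for which

$$m=d(b+1)+1\quad\text{and}\quad D=2^{b-1}-2\quad\text{satisfy}\quad4\gamma^{-m}<D. \tag{4.3}$$

Let $N$ be large and $\varepsilon=3^{-N}$. Unless stated otherwise, asymptotic notation refers to $N\to\infty$, uniformly over starting points and errors. On $\mathbb R^d\times\mathbb R^{db}\times\mathbb R\times\mathbb R$, take

$$E=\operatorname{diag}\big((1+N^{-3})I_d,\ (1-N^{-1})I_{db},\ 1-N^{-4},\ 1-N^{-1}\big).$$

For $1\le j<m$, we specify below $a_j\in\mathbb R^d$, $c_j\in\mathbb R^{db}$ and $\tau_j\in\mathbb R$, all independent of $N$. Fix $\bar r>\gamma^{-m}\max_j\|a_j\|$ and put $r_0=\bar rN^3$. Define

$$z_{\rm in}=(0,0,r_0+\bar rN,2^N),\qquad z_0=(0,0,r_0,0),\qquad z_j=(N^3a_j,N^2c_j,\ell_j,1),$$

where $\ell_j>0$ is chosen so that $\|z_j\|^2=r_j^2-2N^3\tau_j$. This is possible for large $N$. With $\mathbf 1$ denoting a vector of ones, set

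$$k_j=z_{j+1}-z_j\quad(0\le j\le m-2),\qquad k_{m-1}=\gamma^mz_{\rm in}-z_{m-1}+(D\mathbf 1,0,0,0).$$

We write deviations from these reference points as $(q,Np,\xi)$, with $\xi\in\mathbb R^2$. We claim that the following set is a trap:

$$\mathcal B=z_{\rm in}+\{(q,Np,\xi):\ \|q\|_\infty<D,\ \|p\|<N,\ \|\xi\|<1\}.$$

*Phase 0.* The third component of $z$ decreases by $(1+o(1))\bar r/N$ per step. It first falls below $r_0+\varepsilon$ after $(1+o(1))N^2$ steps, and the phase cannot end earlier. By then, $q$ has changed by $o(1)$, the second block is $o(1)$, and the last component is $(2/e)^{N+o(N)}$.

At that time, $\|z\|$ exceeds the third component by $\mathcal O(N^{-3})$, so the phase ends at most one step later. The deviation from $z_0$ then has $p=o(1)$ and $\xi=o(1)$.

*The rule in the other phases.* Let $z=z_j+(q,Np,\xi)$, with $j\ge1$, $q$ and $p$ bounded, and $\xi=o(1)$. Expanding the norm gives

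$$\frac{\|z\|^2-r_j^2}{2N^3}=S+o(1),\qquad S=a_j^Tq+c_j^Tp-\tau_j. \tag{4.4}$$

An application of $E$ changes the deviation according to

$$q\mapsto q+a_j+o(1),\qquad p\mapsto p-c_j+o(1),\qquad\xi\mapsto\xi+o(1). \tag{4.5}$$

Thus the phase repeats (4.5) until $S+o(1)$ is negative. Adding $k_j$, for $j\le m-2$, carries the deviation to the next reference point.

Divide phases $1,\dots,m-1$ into $d$ groups of $b+1$. Each group acts on one coordinate of $q$ and on its own $b$ coordinates of $p$, the other entries of $a_j$ and $c_j$ being zero. We describe one group, writing $q\in\mathbb R$ and $p\in\mathbb R^b$ and dropping the index $j$. Initially $p=o(1)$ and $q=\bar q$, with $|\bar q|\le D+o(1)$.

*The measuring phase.* Let $\eta=2^{-b}$ and $\omega=\sqrt{(\eta+\eta^2)/b}$, and take

$$a=\eta,\qquad c=\omega\mathbf 1,\qquad\tau=-\eta D.$$

After $t$ steps, $S=\eta(\bar q+D-t)+o(1)$. The length $t$ of the phase therefore satisfies

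$$|\bar q+D-t|\le2,\qquad0\le t<2^b.$$

At its end, $q=\bar q+\eta t+o(1)$ and $p=-\omega t\mathbf 1+o(1)$. Write $t=\sum_{i=1}^b2^{b-i}t_i$, with $t_i\in\{0,1\}$.

*The subtracting phases.* For $i=1,\dots,b$, take

$$a=-2^{b-i},\qquad c=-\Gamma\mathbf e_i-\omega\sum_{l<i}2^{b-l}\mathbf e_l,\qquad\tau=\Gamma\omega\big(2^{b-i}-\tfrac12\big).$$

Here $\mathbf e_l$ are the coordinate vectors, and $\Gamma$ is a large constant chosen before $N$. We show by induction that the $i$-th of these phases takes exactly $t_i$ steps. In this induction, the $\mathcal O(1)$ terms have bounds independent of $\Gamma$ once $N$ is large.

By (4.5) and the induction hypothesis, the phase starts with

$$q=\mathcal O(1),\qquad p_i=-\omega t+o(1),\qquad p_l=\Gamma t_l+\mathcal O(1)\quad(l<i).$$

Hence

$$S=\Gamma\omega\Big(\sum_{l\ge i}2^{b-l}t_l-2^{b-i}+\tfrac12\Big)+\mathcal O(1).$$

The expression in parentheses is at least $1/2$ if $t_i=1$, and at most $-1/2$ if $t_i=0$. For large $\Gamma$, a first step is therefore taken exactly when $t_i=1$. That step changes $S$ by $a^2-\|c\|^2+o(1)\le-\Gamma^2+\mathcal O(1)$, so no second step is taken. This completes the induction. It also shows that $q$, $p$ and the number of steps are bounded independently of $N$, which justifies the use of (4.4) and (4.5).

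*End of the cycle.* Each group leaves its coordinate at $q=\bar q+\eta t-t+o(1)$, so $|q+D|\le3+o(1)$. After adding $k_{m-1}$ and dividing by $\gamma^m$, the deviation from $z_{\rm in}$ satisfies

$$\|q\|_\infty\le\gamma^{-m}(3+o(1)),\qquad p=\mathcal O(1),\qquad\xi=o(1).$$

Together with (4.3), this proves (T1).

Every phase ends with $\|z\|=(1+o(1))r_j$, which gives the second part of (T2). By (4.2), the last component of $Kh_j$ is $-\gamma^m2^N/(1-\gamma^m)+\mathcal O(1)$ for $j<m$. The last component of $z$ is always at least $(2/e)^{N+o(N)}$. All other components of both vectors are $\mathcal O(N^3)$. Thus

$$z^TKh_j\le-(4/e)^{N+o(N)}+\mathcal O(N^6),$$

which gives the first part of (T2). □

The two lemmas yield the converse of Theorem 1(ii). We write $\nabla h^\dagger=\nabla h^T(\nabla h\nabla h^T)^{-1}$.

**Theorem 2** *Let $d\ge1$, $2^{-1/d}<\gamma<1$, $\alpha>0$ and $\rho_{\max}>0$. There are a problem (4.1) and a permutation matrix $\Pi$ such that, with $\Psi=\nabla h^\dagger(I-\gamma\Pi)$, the following statements hold.*

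*(i) H1-H3 hold at the origin, with index $d$, and every normal step multiplies $\|h\|$ by $\gamma$.*

*(ii) Iteration (2.2) converges to the origin from a nonempty open set. These sequences are runs of DCI in the sense of Lemma 5.*

*(iii) Every problem sufficiently close to this one in the $C^2$ norm on the unit ball has a nondegenerate saddle point of index $d$ that attracts a nonempty open set under (2.2), with $\Psi$ given by the same formula.*

*Proof* Take the data of Lemma 6, with $\|I-E\|<1$. Let $G=I$, and let $\Pi$ be the cyclic shift of $\mathbb R^m$. Then $h^+=\gamma\Pi h$, so (P) holds with $h_j=\rho_{\max}r_j\Pi^j\mathbf e_1$. This gives (i), and Lemma 5 gives (ii).

For (iii), the implicit function theorem provides a nearby nondegenerate saddle point $x^*$ of the same index. Use the coordinates $(v,h)$ of Section 3 at $x^*$, with $Z$ close to the original basis. Tangential steps satisfy (3.1), and normal steps satisfy

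$$v^+=v-\nabla v(x^*)\Psi(x^*)h+o(\|h\|),\qquad h^+=\gamma\Pi h+\mathcal O(\|h\|^2).$$

The matrices in these expansions, and the number $\theta$, are close to their original values. As in Lemma 5, the rescaled $v$ follows cycles with errors below $\varepsilon$, provided that the rescaled $h$ is close to $h_0$ at the start of each cycle.

Rescale the $i$-th cycle by $\sigma\gamma^{mi}$. It has a bounded number of steps and $\Pi^m=I$, so it changes the rescaled $h$ by $\mathcal O(\sigma\gamma^{mi})$. These changes add up to $\mathcal O(\sigma)$. For small $\sigma$, the induction therefore continues indefinitely. □

By Theorem 1(i), the same two maps leave only a null set near the saddle when they are applied alternately. The attraction is due to the cylinder test.

## 5 An Example with Cauchy Steps

The normal step of Theorem 2 was designed to approach the threshold. We now use the ordinary Cauchy step, which minimizes $\|h\|$ along $-\nabla h^Th$ for linear constraints.

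We also use the radius update of [11, Algorithm 3], with equality in its step 4. When $n_p<3/4$, this rule replaces $\rho$ by $\rho_{\max}n_p$ if that number is greater than $\rho$ or smaller than $\rho/2$. Otherwise it keeps $\rho$.

**Theorem 3** *Let $\alpha>0$ and $\rho_{\max}>0$. There is a quadratic program with four variables and two linear equality constraints on which Algorithms 2-5 of [11], with the update above, $B^k=\alpha^{-1}I$ and Cauchy tangential and normal steps, converge to a nondegenerate saddle point of index one from a nonempty open set of starting points.*

*Proof* In (4.1), take $G=\operatorname{diag}(1,3)$. The Cauchy step sends $h=(3,\pm1)$ to $\frac45(3,\mp1)$. Successive gradients of $\|h\|^2$ are orthogonal and lie in a plane, so two steps multiply $h$ by a scalar. Hence (P) holds with $m=2$ and $\gamma=4/5$.

For a large integer $\ell$, let

$$N=(3/2)^\ell,\qquad\beta=1+N^{-3},\qquad E=\operatorname{diag}\big(\beta,\sqrt{2/3}\big),\qquad r_0=N^3.$$

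We adapt the cycle to the new rule. A *radius update* occurs at the start of a phase, and whenever $\|z\|$ falls below half of its value at the previous update. Phase $j$ ends at the first update with $\|z\|<r_j$.

In the construction below, $\|z\|$ decreases at every tangential step and grows by a large factor at every normal step. So this cycle does model the new rule. Near the origin, the initial radius is also replaced at once by $\rho_{\max}n_p$. The proof of Lemma 5 therefore applies, and it suffices to find a trap. For each $\ell$, we take $\varepsilon$ so small that errors contribute $o(1)$ to the estimates below.

Call $z_1^2/z_2^2$ the *squared slope* of $z=(z_1,z_2)$. A step multiplies it by $\frac32\beta^2$. No update occurs within three steps of the previous one, since $(3/2)^3<4$. After $i\ge4$ steps, the condition for an update is $4\|z\|^2<\|E^{-i}z\|^2$, that is,

$$|z_1|<\chi_i|z_2|,\qquad\chi_i=\left(\frac{(3/2)^i-4}{4-\beta^{-2i}}\right)^{1/2}. \tag{5.1}$$

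As $\ell\to\infty$, the numbers $\chi_4^2$, $\chi_5^2$ and $\chi_6^2$ tend to $17/48$, $115/96$ and $473/192$.

Choose $a_0,a_1>0$ so that

$$P_0=N^3a_0(1,\ 1/\chi_4),\qquad\bar P_1=N^3a_1(-1,\ 1/\chi_5)$$

have norms $0.99r_0$ and $0.99r_1$. Then

$$a:=a_1-a_0\longrightarrow0.99\Big(\tfrac45\sqrt{115/211}-\sqrt{17/65}\Big)>0.$$

Let $P_1=\bar P_1+(0,\sqrt N)$, and define

$$k_0=E^{-4\ell-1}P_1-P_0,\qquad k_1=\gamma^2E^{-8\ell}P_0-P_1+(a/2,0),$$

$$\mathcal B=E^{-8\ell}P_0+\{(q,p):|q|<a,\ |p|<N^3\}.$$

The reference orbits thus reach $P_0$ after $8\ell$ steps and $P_1$ after $4\ell+1$ steps. As we will see, each phase starts with a deviation $(\mathcal O(1),\mathcal O(N^3))$ from its reference orbit, whose second coordinate starts at order $N^5$ or more. Both coordinates of $z$ therefore agree with the reference up to a factor $1+o(1)$ throughout the phase.

*Phase 0.* At steps $4,8,\dots,8\ell-4$, the squared slope is at most $(2/3)^4\chi_4^2+o(1)$. Updates occur at exactly these steps, and there $\|z\|\ge(1.98-o(1))r_0$.

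At step $8\ell$, we have $z=P_0+(q+o(1),o(1))$, since $(2/3)^{4\ell}=N^{-4}$. By (5.1), one of two cases holds.

(A) $q\le o(1)$, and the phase ends at this step.

(B) $q\ge-o(1)$, and one more step is taken. The squared slope becomes $17/32+o(1)<\chi_5^2$, so the phase ends there. The deviation from $P_0$ is then $(q+a_0+o(1),-\Theta(N^3))$.

*Phase 1.* At steps $4,8,\dots,4\ell-4$, the squared slope is at most $115/729+o(1)<\chi_4^2$. Updates occur at these steps, with $\|z\|\ge(1.98-o(1))r_1$. At step $4\ell$, the squared slope is $115/144+o(1)>\chi_4^2$, so there is no update.

At step $4\ell+1$, write $z=P_1+(q',p')$. Condition (5.1) becomes

$$-q'<\chi_5(\sqrt N+p').$$

In case (A), $q'=q+o(1)$ and $p'=o(1)$, so the phase ends. In case (B), $q'=q+a_0+o(1)$ and $p'=-\Theta(N)$, so one more step is taken. The squared slope becomes $115/64+o(1)<\chi_6^2$, and the phase ends with first deviation $q+a_0-a_1+o(1)=q-a+o(1)$.

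*End of the cycle.* In both cases, the first deviation from $P_1$ lies in $[-a-o(1),o(1)]$. The second has absolute value at most $(1-\sqrt{2/3})r_1+\mathcal O(N)$. After adding $k_1$ and dividing by $\gamma^2=16/25$, the deviation from $E^{-8\ell}P_0$ satisfies

$$|q|\le\tfrac{25}{32}a+o(1),\qquad|p|\le N^3/4.$$

This proves (T1).

Each phase ends with $\|z\|\ge(0.99\sqrt{2/3}-o(1))r_j$, and $0.99\sqrt{2/3}>4/5$. By (4.2), both $Kh_0$ and $Kh_1$ have the form $(\mathcal O(N^3),-\Theta(N^7))$. Throughout the cycle, $z_1=\mathcal O(N^3)$ and $z_2$ is at least a positive multiple of $N^3$. Hence $z^TKh_j\to-\infty$ uniformly, which proves (T2). □

## 6 Conclusion

Skipping restorations can change the kind of stationary point that a method finds. For the first-order iteration (2.2), under H1-H3, local avoidance of saddle points of index $d$ is guaranteed exactly when $\gamma\le2^{-1/d}$. In particular, a relative residual of $1/2$ suffices for every index, whatever the dimension, the conditioning and the value of $\rho_{\max}$. The global convergence hypotheses of [11] impose no such accuracy, so they cannot guarantee that saddle points are avoided almost surely.

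Our examples are ill-conditioned, and the open sets we construct are small. They do not suggest that the phenomenon is frequent, and they do not apply to implementations that exploit negative curvature. It remains open whether the constant $1/2$ is also safe for the radius update of Section 5, for singular reduced Hessians, or for model Hessians that are not multiples of the identity.

## References

1. Bielschowsky, R.H., Gomes, F.A.M.: Dynamic control of infeasibility in equality constrained optimization. SIAM Journal on Optimization **19**(3), 1299–1325 (2008)
2. Brockett, R.W., Liberzon, D.: Quantized feedback stabilization of linear systems. IEEE Transactions on Automatic Control **45**(7), 1279–1289 (2000)
3. Delchamps, D.F.: Stabilizing a linear system with quantized state feedback. IEEE Transactions on Automatic Control **35**(8), 916–924 (1990)
4. Dembo, R.S., Eisenstat, S.C., Steihaug, T.: Inexact Newton methods. SIAM Journal on Numerical Analysis **19**(2), 400–408 (1982)
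5. Gould, N.I.M., Toint, P.L.: Nonlinear programming without a penalty function or a filter. Mathematical Programming **122**(1), 155–196 (2010)
6. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Mathematical Programming **176**, 311–337 (2019)
7. Lewowicz, J.: Lyapunov functions and topological stability. Journal of Differential Equations **38**(2), 192–209 (1980)
8. Muşat, A.-A., Boumal, N.: Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804 (2025)
9. Muşat, A.-A., Boumal, N.: A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782 (2026)
10. Nouiehed, M., Lee, J.D., Razaviyayn, M.: Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024 (2018)
11. Siqueira, A.S., Gomes, F.A.M.: Dynamic control of infeasibility for nonlinear programming. Manuscript (2016)
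12. Tatikonda, S., Mitter, S.: Control under communication constraints. IEEE Transactions on Automatic Control **49**(7), 1056–1068 (2004)
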